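# A Short Proof of the Oracle Lower Bound for Data with Correlated Gaussian Noise

Claude

*Autonomous unpublished manuscript*

SUMMARY

Johnstone and Silverman (1997) bounded from below the worst case ratio between the risk of any estimator of a multivariate normal mean and an ideal 'bench-mark' risk. Their theorem is proved here, with the same constant, by averaging over a product prior and completing a square. The proof quotes no result from decision theory and needs no concentration inequality. It gives a finite sample bound for every positive definite covariance matrix, so the two regularity conditions of the original theorem can be dropped. Combined with the known upper bound, this shows that the minimax ratio is asymptotic to $2\log n$ for $n$ independent normal observations with arbitrary known positive variances. A variant of the argument shows that the ratio is of order $\log n$ for equicorrelated noise, uniformly over correlations in $[0,1)$.

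*Keywords*: CORRELATED NOISE; IDEAL RISK; MINIMAX LOWER BOUND; ORACLE INEQUALITY; THRESHOLDING; TWO-POINT PRIOR

## 1. INTRODUCTION

### 1.1. *Thresholding and the Bench-mark Risk*

Suppose that a vector $\theta\in\mathbb R^n$ is to be estimated from one observation

$$X\sim N_n(\theta,V), \tag{1}$$

where $V$ is known and positive definite. The discrete wavelet transform of a signal in correlated Gaussian noise has this form. Put $\sigma_i^2=V_{ii}$ and $\overline{\sigma^2}=n^{-1}\sum_i\sigma_i^2$. The *bench-mark risk* is

$$B(\theta)=\overline{\sigma^2}+\sum_{i=1}^n(\theta_i^2\wedge\sigma_i^2).$$

The sum is the risk incurred if an oracle chooses, for each $i$, the better of the two estimators $0$ and $X_i$. The price of having no oracle is measured by

$$\Lambda(V)=\inf_{T}\ \sup_{\theta\in\mathbb R^n}\frac{E_\theta\|T-\theta\|^2}{B(\theta)},$$

where $T=T(X)$ ranges over all estimators.

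For white noise, Donoho and Johnstone (1994) proved that $\Lambda(V)\sim2\log n$; Foster and George (1994) studied a closely related criterion in regression. For general $V$, theorem 1 of Johnstone and Silverman (1997) states that soft thresholding of each $X_i$ at $\sigma_i\sqrt{2\log n}$ has risk at most $(1+2\log n)B(\theta)$ for all $\theta$. Hence

$$\Lambda(V)\leqslant 1+2\log n. \tag{2}$$

Their main theorem, theorem 2, is a companion lower bound, and is the subject of this paper.

### 1.2. *Approaches to the Lower Bound*

Following Donoho and Johnstone, Johnstone and Silverman divided the loss by $B(\theta)$ and analysed the resulting Bayes problem under a sparse prior. The divisor is then random, and most of their proof is spent in controlling it. This is where they needed conditions on $V$, which they conjectured could be weakened. We know of no other proof of their theorem.

For white noise, the lower bound can also be deduced from the sharp minimax risk over sparse vectors, which is itself a substantial result; see chapter 8 of Johnstone (2013). White noise bounds can be transferred to correlated noise by comparing covariance matrices, as in Johnstone and Paul (2013). That comparison brings in the smallest eigenvalue of $V$, however, and does not recover the constant of Johnstone and Silverman.

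We avoid the random divisor by averaging the two sides of the inequality $E_\theta\|T-\theta\|^2\leqslant KB(\theta)$ separately. Only the prior mean of $B(\theta)$ then matters, and what is left is one calculation with two normal densities.

### 1.3. *Outline of the Paper*

Section 2 states the lower bound and applies the method to two kinds of noise excluded by the original conditions. Section 3 compares the argument with the original and attributes its ingredients. The whole proof of the main theorem is in Appendix A.1, and a variant is proved in Appendix A.2. Inequality (2) is used only in the applications.

## 2. LOWER BOUND ON THE RISK RATIO

### 2.1. *Main Theorem*

Let $\tau_i^2=1/(V^{-1})_{ii}$, the variance of $X_i$ given the other co-ordinates, and let $\overline{\tau^2}=n^{-1}\sum_i\tau_i^2$. For $\mu>0$ and $0<\epsilon<1$, and with $Z$ standard normal, put

$$g(\mu,\epsilon)=E\left\{\frac{1-\epsilon}{1-\epsilon+\epsilon\exp(\mu Z+\mu^2/2)}\right\},\qquad \kappa_n=\sup_{\mu,\epsilon}\left\{\frac{n\epsilon}{1+n\epsilon}\,\mu^2g(\mu,\epsilon)\right\}. \tag{3}$$

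The number $\kappa_n$ depends on $n$ alone.

*Theorem 1.* In model (1), for every $n$ and every positive definite $V$,

$$\Lambda(V)\geqslant\kappa_n\,\overline{\tau^2}\big/\overline{\sigma^2}. \tag{4}$$

Moreover $\liminf_{n\to\infty}\kappa_n/(2\log n)\geqslant1$. Therefore, for any sequence of positive definite $n\times n$ covariance matrices $V_n$,

$$\liminf_{n\to\infty}\left(\frac{1}{2\log n}\frac{\overline{\sigma^2}}{\overline{\tau^2}}\right)\inf_T\sup_{\theta\in\mathbb R^n}\left\{\frac{E_\theta\|T-\theta\|^2}{\overline{\sigma^2}+\sum_{i}(\theta_i^2\wedge\sigma_i^2)}\right\}\geqslant1. \tag{5}$$

Inequality (5) is the conclusion of theorem 2 of Johnstone and Silverman (1997). They obtained it under two further assumptions: that, for some $\beta\in(1,2]$, some constants $C_1$ and $C_2$, and all $n$,

$$n^{-1}\sum_i\sigma_i^{2\beta}\leqslant C_1\big(\overline{\sigma^2}\big)^\beta \tag{6}$$

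and

$$\overline{\sigma^2}\big/\overline{\tau^2}\leqslant C_2. \tag{7}$$

The idea of the proof is that a shift of $\mu\tau_i$ in $\theta_i$, with the other means known, is exactly as hard to detect as a shift of $\mu$ in a standard normal variable. Let such shifts occur independently, each with probability $\epsilon$. If $\epsilon$ is small and $\mu$ is somewhat below $\sqrt{2\log(1/\epsilon)}$, they go undetected and cost about $n\epsilon\mu^2\overline{\tau^2}$ in squared error. The average bench-mark risk is at most $(1+n\epsilon)\overline{\sigma^2}$. Appendix A.1 makes this comparison exact.

### 2.2. *Unequal Variances*

When $V$ is diagonal, $\tau_i=\sigma_i$ for all $i$. Inequalities (2) and (4) then give

$$\kappa_n\leqslant\Lambda(V)\leqslant1+2\log n.$$

Thus $\kappa_n\sim2\log n$, and $\Lambda(V)\sim2\log n$ uniformly over positive definite diagonal matrices.

For example, take $n=2^J$ independent coefficients, of which $2^j$ have variance $2^{-j}$ for each $j=0,\ldots,J-1$ and the remaining one has variance 1. This is an idealized wavelet domain model of $1/f$ noise. Here $\overline{\sigma^2}=(J+1)/n$, whereas the left-hand side of condition (6) is at least $1/n$. The condition therefore fails for every $\beta>1$, yet soft thresholding attains the minimax ratio asymptotically.

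### 2.3. *Strong Correlation*

Although inequality (5) is true without condition (7), it yields a bound of order $\log n$ only when that condition holds. In other cases it can be better to shift several co-ordinates together. The same argument gives the following result.

*Theorem 2.* Let $V$ be positive definite. Suppose that $u_1,\ldots,u_m\in\mathbb R^n$ have disjoint supports and that $u_k^{\mathrm T}V^{-1}u_k=1$ for each $k$. Then

$$\Lambda(V)\geqslant\kappa_n\sum_{k=1}^m\|u_k\|^2\Big/\operatorname{tr}(V).$$

Consider equicorrelated noise, $V=(1-\gamma)I+\gamma\mathbf 1\mathbf 1^{\mathrm T}$ with $0\leqslant\gamma<1$. Kotekal and Gao (2023), who found the minimax rates for sparse means in this model, noted that the conditions of Johnstone and Silverman fail as $\gamma\to1$.

All eigenvalues of $V$ are at least $1-\gamma$, so $\tau_i^2\geqslant1-\gamma$ and theorem 1 gives $\Lambda(V)\geqslant(1-\gamma)\kappa_n$. The vector $\mathbf 1$ is an eigenvector with eigenvalue $\ell=1-\gamma+n\gamma$, so theorem 2 with the single vector $u_1=(\ell/n)^{1/2}\mathbf 1$ gives $\Lambda(V)\geqslant\kappa_n\ell/n\geqslant\gamma\kappa_n$. Hence

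$$\tfrac12\kappa_n\leqslant\Lambda(V)\leqslant1+2\log n\qquad\text{for all }\gamma\in[0,1).$$

The worst case ratio of soft thresholding is therefore within a factor $2+o(1)$ of the best possible, uniformly in $\gamma$.

## 3. CONCLUDING REMARKS

Several ingredients of the proof are borrowed. The sparse product prior, with atoms near $\sqrt{2\log n}$, is a one-sided version of that of Donoho and Johnstone (1994). Scaling the atoms by $\tau_i$ and conditioning on the other means are ideas of Johnstone and Silverman (1997). Reduction to two-point problems, one co-ordinate at a time, goes back to Assouad (1983); for versions with unequal weights, see Arias-Castro *et al.* (2013) and Butucea *et al.* (2018). Completing the square is the usual way to find a two-point Bayes risk.

The change is to work with a ratio of averages instead of an average of ratios. This elementary device amounts to reweighting the prior in proportion to $B(\theta)$, which cancels the divisor in the loss. It makes three of the four lemmas of Johnstone and Silverman unnecessary:

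(a) their lemma 2, which finds and bounds the Bayes rule for the normalized loss;

(b) their lemma 3, which proves concentration of $B(\theta)$ from condition (6) and the Marcinkiewicz–Zygmund inequality;

(c) their lemma 4, which bounds the loss where concentration fails, leaving a remainder that is absorbed by means of condition (7).

Their lemma 1 relies on the asymptotics of a scalar Bayes risk, quoted from Donoho and Johnstone. It is replaced here by the direct calculation in Appendix A.1.2 and an application of bounded convergence.

## APPENDIX A: PROOFS

### A.1. *Proof of Theorem 1*

#### A.1.1. *Averaging over a prior*

Let $T$ be an estimator and $K$ a finite constant such that $E_\theta\|T-\theta\|^2\leqslant KB(\theta)$ for all $\theta$. By definition, $\Lambda(V)$ is the infimum of all such $K$.

Fix $\mu>0$ and $0<\epsilon<1$. Let the $\theta_i$ be independent, with $\theta_i=\mu\tau_i$ with probability $\epsilon$ and $\theta_i=0$ otherwise. Write $E$ for expectation over both $\theta$ and $X$. Since $E(\theta_i^2\wedge\sigma_i^2)\leqslant\epsilon\sigma_i^2$,

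$$\sum_{i=1}^nE(T_i-\theta_i)^2\leqslant K\,E\,B(\theta)\leqslant K(1+n\epsilon)\,\overline{\sigma^2}. \tag{8}$$

#### A.1.2. *A single co-ordinate*

Fix $i$, put $h=\mu\tau_i$, and condition on the $\theta_j$ with $j\neq i$. By independence, $\theta_i$ still takes the values $0$ and $h$ with probabilities $1-\epsilon$ and $\epsilon$. Let $p$ and $q$ be the respective densities of $X$.

If $q$ has mean $\nu$ then $p$ has mean $\nu-he_i$, where $e_i$ is the $i$th unit vector. Since $h^2e_i^{\mathrm T}V^{-1}e_i=\mu^2$,

$$\log\{q(X)/p(X)\}=he_i^{\mathrm T}V^{-1}(X-\nu)+\mu^2/2,$$

and under $q$ this is distributed as $\mu Z+\mu^2/2$.

For $a,b>0$ and real $t$, completing the square gives $at^2+b(t-h)^2\geqslant h^2ab/(a+b)$. Apply this at each $x$, with $a=(1-\epsilon)p(x)$, $b=\epsilon q(x)$ and $t=T_i(x)$. The conditional mean-squared error of $T_i$ is then

$$\int\big\{(1-\epsilon)p\,T_i^2+\epsilon q\,(T_i-h)^2\big\}\,\mathrm dx\ \geqslant\ \epsilon h^2\int\frac{1-\epsilon}{1-\epsilon+\epsilon q/p}\;q\,\mathrm dx\ =\ \epsilon h^2g(\mu,\epsilon). \tag{9}$$

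The right-hand side does not involve the conditioning values, so $E(T_i-\theta_i)^2\geqslant\epsilon\mu^2\tau_i^2g(\mu,\epsilon)$.

#### A.1.3. *Completion of proof*

Summing over $i$ and using inequality (8),

$$n\epsilon\,\mu^2g(\mu,\epsilon)\,\overline{\tau^2}\leqslant K(1+n\epsilon)\,\overline{\sigma^2}.$$

As $\mu$ and $\epsilon$ were arbitrary, this proves inequality (4).

Now fix $c\in(0,1)$ and, for $n\geqslant2$, take $\epsilon=n^{-c}$ and $\mu=c\sqrt{2\log n}$. As $n\to\infty$, we have $\epsilon\to0$, $n\epsilon\to\infty$ and, for each real $z$,

$$\epsilon\exp(\mu z+\mu^2/2)=\exp\big\{cz\sqrt{2\log n}-c(1-c)\log n\big\}\to0.$$

The random variable defining $g$ in equation (3) lies in $(0,1)$, so $g(\mu,\epsilon)\to1$ by bounded convergence. Hence $\liminf\kappa_n/(2\log n)\geqslant c^2$. Letting $c\uparrow1$ gives $\liminf\kappa_n/(2\log n)\geqslant1$, and inequality (5) follows from inequality (4). □

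### A.2. *Proof of Theorem 2*

Take $T$, $K$, $\mu$ and $\epsilon$ as in Appendix A.1.1, but let $\theta=\mu\sum_k\xi_ku_k$, where the $\xi_k$ are independent Bernoulli($\epsilon$) variables. The supports are disjoint, so each $\theta_i$ is non-zero with probability at most $\epsilon$. Inequality (8) therefore still holds.

The vectors $v_k=u_k/\|u_k\|$ are orthonormal, and $v_k^{\mathrm T}\theta=\mu\|u_k\|\xi_k$. Fix $k$, put $h=\mu\|u_k\|$, and condition on the $\xi_j$ with $j\neq k$. Since $h^2v_k^{\mathrm T}V^{-1}v_k=\mu^2$, the derivation of inequality (9) applies with $v_k$ in place of $e_i$ and $v_k^{\mathrm T}T$ in place of $T_i$. By Bessel's inequality,

$$\epsilon\mu^2g(\mu,\epsilon)\sum_k\|u_k\|^2\leqslant\sum_kE\{v_k^{\mathrm T}(T-\theta)\}^2\leqslant E\|T-\theta\|^2\leqslant K(1+n\epsilon)\operatorname{tr}(V)/n.$$

Rearranging and taking the supremum over $\mu$ and $\epsilon$ gives the result. □
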